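\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\rme}{\mathrm{e}}

\title{Sharp Worst-Case Rates under Perturbational Complexity for Reinforcement Learning in Reproducing Kernel Hilbert Space}
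\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Han introduced the perturbational complexity by distribution mismatch $\Delta_\cM(\epsilon)$ of a family $\cM$ of Markov decision processes whose rewards lie in the unit ball of a reproducing kernel Hilbert space. They used it to bound the error of reinforcement learning from above and below, and left open the gap between the two bounds. We determine, up to universal constants, the worst-case error over all families with $\Delta_\cM\le\omega$, for any modulus $\omega$. With horizon $H$, $n$ samples and their assumption on the Bellman operator, this error is $H^{3/2}\omega((H^2/n)^{1/4})$ whenever that quantity is at most $\sqrt H$. The rate is the same for finding a policy and for estimating the optimal value, and it does not improve if the reward is known. For $\omega(\epsilon)=\epsilon$, accuracy $\eta$ therefore costs $\Theta(H^8\eta^{-4})$ samples, where the bounds of Long and Han are $\Omega(\eta^{-2})$ and $\tilde O(H^{13}\eta^{-4})$. The cost of finding a policy drops to $\Theta(H^7\eta^{-4})$ under bounded concentration coefficients and to $\Theta(H^5\eta^{-4})$ under a known transition. As a byproduct, we show that estimating the optimal value of a $d$-dimensional linear bandit can require $\Omega(d^2/\eta^2)$ samples, which answers a question of Meisami.
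\end{abstract}

\section{Introduction}

Kernel methods allow reinforcement learning (RL) to be analyzed without any bound on the number of states or features. The main obstacle is distribution mismatch: regression controls the error under the sampling distribution, while a policy is judged under the distribution that it induces. For a family $\cM$ of Markov decision processes (MDPs) with rewards in the unit ball of a reproducing kernel Hilbert space (RKHS) $\cH_k$, Long and Han \cite{LH} quantify this obstacle by the \emph{perturbational complexity} $\Delta_\cM(\epsilon)$. Roughly, it is the largest expectation that a policy can give to a function in the unit ball whose $L^2$-norm under the best sampling distribution is at most $\epsilon$.

Suppose that the horizon is $H$ and that $n$ calls to a generative simulator are allowed. It is proved in \cite{LH} that every algorithm has error at least of order $\Delta_\cM(n^{-1/2})$. Up to logarithmic factors, the upper bound there is $H\Delta_\cM((H/n)^{1/4})$ for a known transition. For an unknown transition it is $H^3\Delta_\cM((H/n)^{1/4})$, provided that the Bellman operators satisfy
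\begin{equation}\label{eq:bellman}
\|\cT_h g\|_k\le\|g\|_k+1\qquad\text{for all }g\in\cH_k,\ h\in[H].
\end{equation}
The bounds differ by a square in the sample size and by up to three powers of $H$. This gap is the first open problem listed in \cite{LH}. The same list asks for bounds when the reward is known, since the lower bound of \cite{LH} then no longer applies. We study the following question:

\medskip
\emph{Among all RL problems with a given perturbational complexity, how many samples does the hardest one require?}
\medskip

The answer has the horizon exponent $3/2$, for the following reason. The Q-functions have norm of order $H$. One might therefore expect each of the $H$ regressions in fitted Q-iteration to contribute an error $H\Delta_\cM$, for a total of $H^2\Delta_\cM$. However, ridge regression shrinks its target, and its squared bias is bounded by the resulting loss of squared norm. Under \eqref{eq:bellman}, only $O(H^2)$ of squared norm is available to be lost during the whole recursion. A typical step thus contributes only $\sqrt H\Delta_\cM$. The same geometry gives the lower bound. If one coordinate is contracted by the factor $1-1/H$, then \eqref{eq:bellman} leaves room to copy it, with weight of order $H^{-1/2}$, into an unknown orthogonal direction. This can be done afresh at every step.

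\medskip
\noindent\textbf{Our Contribution}
\begin{enumerate}
\item For any modulus $\omega$, we construct families that satisfy \eqref{eq:bellman} and $\Delta_\cM\le\omega$ on which every algorithm has error $\Omega(H^{3/2}\omega((H^2/n)^{1/4}))$. This holds even if the reward is known and only the optimal value is requested (Theorem~\ref{thm:lb-unknown}).
\item We show that fitted Q-iteration with a ridge penalty attains this rate, with no logarithmic factor (Theorem~\ref{thm:ub-unknown}).
\item For comparison, we determine the rates for a known transition (Theorems~\ref{thm:lb-known} and~\ref{thm:ub-known}) and for bounded concentration coefficients (Theorem~\ref{thm:conc}). All three rates are different; see Table~\ref{tab}.
\item We construct a $d$-dimensional linear bandit whose optimal value takes $\Omega(d^2/\eta^2)$ samples to estimate (Proposition~\ref{prop:bandit}). This is the largest possible order.
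\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Class & Lower bound in \cite{LH} & Upper bound in \cite{LH} & This paper\\
\hline
Known transition & $\Omega(\eta^{-2})$ & $\tilde O(H^5\eta^{-4})$ & $\Theta(H^5\eta^{-4})$\\
\eqref{eq:bellman} and bounded concentration & $\Omega(\eta^{-2})$ & $\tilde O(H^{13}\eta^{-4})$ & $\Theta(H^7\eta^{-4})$\\
\eqref{eq:bellman} alone & $\Omega(\eta^{-2})$ & $\tilde O(H^{13}\eta^{-4})$ & $\Theta(H^8\eta^{-4})$\\
\hline
\end{tabular}
\caption{Worst-case number of samples needed for a policy with expected suboptimality $\eta$, when $\Delta_\cM(\epsilon)=O(\epsilon)$ and $\eta$ is below a small constant. The first and last rows also hold for estimating the optimal value.}
\label{tab}
\end{table}

\noindent\textbf{Related Literature}
Perturbational complexity is surveyed in \cite{survey} and developed for supervised learning in \cite{CLW}. Under bounded concentration coefficients and a different smoothness assumption, \cite{LHE} obtains the error $\tilde O(H^3|\bA|^{1/4}N^{-1/4})$ from $N$ samples per step. Other bounds for kernel RL depend on the spectrum of the kernel; see, e.g., \cite{Yeh,DWW}. Inserting the telescoping identity of Xie and Jiang \cite{XJ} into the proof in \cite{LH} replaces its $H^3$ by $H^2$, and hence $H^{13}$ by $H^9$ in Table~\ref{tab}. We know of no better previous bound under \eqref{eq:bellman}. Xi and Xie \cite{XX} recently settled the horizon dependence for \emph{finite} function classes under bounded concentration coefficients. Our Theorem~\ref{thm:conc} shares with their work the use of repeated queries to estimate local variances. It also uses the total variance argument of \cite{AMK} and variance-weighted regression as in \cite{ZGS}.

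Lower bounds for the optimal value do not follow from the usual lower bounds for policies. In a linear bandit on the Euclidean ball, the value can be estimated from $O(d/\eta^2)$ samples, although finding a good action takes order $d^2/\eta^2$ \cite{MXJ}. Meisami \cite{Mei} showed that the value on the cube costs $\Theta(d^2/(\eta^2\log d))$ samples, and asked whether any action set costs more. Our construction combines the soft covering property of random codes \cite{Wyner,HV}, a variational bound on Bayesian mixtures in the style of \cite{KN}, and the use of codes of large dual distance in property testing \cite{BHR}. Our analysis of ridge regression borrows the exchangeability argument of Mourtada and Rosasco \cite{MR}. Charging errors to a decrease of squared norm is familiar from proximal methods \cite{Rock}.

\medskip
\noindent\textbf{Notation}: We write $[H]=\{1,\dots,H\}$ and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants in $\Theta(\cdot)$ are universal unless stated otherwise.

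\section{Preliminary}
\subsection{Markov Decision Process}
An episodic MDP $M$ has a state space $\bS$, a compact action space $\bA$ (both subsets of Euclidean spaces), a horizon $H$, an initial distribution $\mu$, transition probabilities $P_h(\cdot\,|\,z)$ and rewards $r_h(z)$, where $z=(s,a)$. Policies are Markov and may be randomized. We write $\EE_\pi g_h$ for the expectation of $g_h(S_h,A_h)$ under the policy $\pi$. The set of all laws of $(S_h,A_h)$, over all $h\in[H]$ and all policies, is denoted by $\Pi(P,\mu)$. Let $J(\pi)=\sum_h\EE_\pi r_h$ and $J^*=\sup_\pi J(\pi)$. As in \cite{LH}, optimal policies are assumed to exist. The Bellman operator is
\[
\cT_hg=r_h+P_hV_g,\qquad V_g(s)=\max_{a\in\bA}g(s,a),\qquad (P_hV)(z)=\EE_{s'\sim P_h(\cdot|z)}V(s').
\]

\subsection{Reproducing Kernel Hilbert Space}
Throughout, $k$ is a continuous positive definite kernel on $\bS\times\bA$ with $k(z,z)\le1$, so that $\sup_z|g(z)|\le\|g\|_k$. Our examples have $k(z,z')=\langle\phi(z),\phi(z')\rangle$ for an explicit feature map $\phi$. In that case $\cH_k$ consists of the functions $\langle g,\phi(\cdot)\rangle$, and the norm of a function is the least norm of a vector $g$ that represents it.

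We use the Kiefer--Wolfowitz theorem \cite{KW} in the following form. For any linear space of functions on a finite set $Z$, of dimension at most $D$, there is a distribution $\nu$ on $Z$ such that
\begin{equation}\label{eq:kw}
\max_{z\in Z}|g(z)|\le\sqrt D\,\|g\|_\nu\qquad\text{for every $g$ in the space.}
\end{equation}

\section{Problem Setup}
The setting is that of \cite{LH}. A \emph{family} $\cM$ is specified by $\bS,\bA,H,\mu,k$ and a set of transition probabilities. It consists of all MDPs with a transition in this set and rewards satisfying $\|r_h\|_k\le1$ for every $h$. The transition is \emph{known} if the set has one element. The family satisfies \eqref{eq:bellman} if all its members do.

One call to the simulator at $(h,z)$ returns a state drawn from $P_h(\cdot\,|\,z)$ and an independent reward drawn from $\mathcal N(r_h(z),1)$. Taking infima over all adaptive randomized algorithms that know $\cM$ and make at most $n$ calls, we define
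\[
\cE_n^{\rm val}(\cM)=\inf\sup_{M\in\cM}\EE|\hat J-J^*|,\qquad
\cE_n^{\rm pol}(\cM)=\inf\sup_{M\in\cM}\EE[J^*-J(\hat\pi)].
\]
A statement about $\cE_n$ is a statement about both of these errors.

\begin{defn}[\cite{LH}]
For a set $\Pi$ of distributions, let $\|g\|_\Pi=\sup_{\rho\in\Pi}|\int g\,\mathrm d\rho|$ and
\[
\mathcal R(\Pi,\epsilon,\nu)=\sup\{\|g\|_\Pi:\|g\|_k\le1,\ \|g\|_\nu\le\epsilon\}.
\]
An \emph{$m$-sampler} $\xi$ makes $m$ adaptive calls and observes only the returned states. Let $\nu^{P,\xi}$ be the average of the laws of its $m$ queried state-action pairs. For $\epsilon\in(0,1]$, the \emph{perturbational complexity} is
\[
\Delta_\cM(\epsilon)=\inf_{\xi}\sup_P\mathcal R(\Pi(P,\mu),\epsilon,\nu^{P,\xi}),
\]
where $\xi$ ranges over the $\lfloor\epsilon^{-2}\rfloor$-samplers and $P$ over the transitions of $\cM$.
\end{defn}

A sampler may draw its pairs from a fixed distribution. Hence $\Delta_\cM(\epsilon)\le\inf_\nu\sup_P\mathcal R(\Pi(P,\mu),\epsilon,\nu)$, with equality when the transition is known.

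\begin{defn}
A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(\epsilon)/\epsilon$ is nonincreasing.
\end{defn}

The function $\epsilon\mapsto\mathcal R(\Pi,\epsilon,\nu)$ always has these two monotonicity properties. The main examples of moduli are $\epsilon^\gamma$ with $0<\gamma\le1$. Every modulus satisfies
\begin{equation}\label{eq:modulus}
\omega(\epsilon)\ge\epsilon,\qquad \omega(\epsilon)\ge\omega(\epsilon')\min\{1,\epsilon/\epsilon'\}.
\end{equation}
We state the main result here. Its proof occupies Sections~\ref{sec:lb} and~\ref{sec:ub}.

\begin{thm}\label{thm:main}
Let $\omega$ be a modulus, $H\ge3$ and $n\ge H^3$.
\begin{enumerate}[(i)]
\item Over the families with horizon $H$, known transition and $\Delta_\cM\le\omega$,
\[
\sup_\cM\cE_n(\cM)=\Theta\Big(H\,\omega\big((H/n)^{1/4}\big)\Big).
\]
\item Assume that $\omega((H^2/n)^{1/4})\le1/H$. Over the families with horizon $H$ that satisfy \eqref{eq:bellman} and $\Delta_\cM\le\omega$,
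\[
\sup_\cM\cE_n(\cM)=\Theta\Big(H^{3/2}\,\omega\big((H^2/n)^{1/4}\big)\Big).
\]
\end{enumerate}
\end{thm}

\begin{rem}
The assumption in (ii) says that the rate is at most $\sqrt H$. The supremum over $\cM$ cannot be dropped. For example, the family with one state, one action, $k=1$ and $H=3$ has $\Delta_\cM(\epsilon)=\epsilon$ and $\cE^{\rm val}_n=\Theta(n^{-1/2})$, which is the lower bound of \cite{LH}. Thus the square between the two bounds of \cite{LH} cannot be removed by any bound that depends only on $\Delta_\cM$ and is monotone in it.
\end{rem}

\section{Lower Bound}\label{sec:lb}
In this section $d_0\ge10^4$ is a sufficiently large universal constant.

\subsection{A Hard Estimation Problem}
A query $u\in\{\pm1\}^d$ to an unknown vector $\theta\in\{\pm1\}^d$ returns a random response whose law depends on $t=\langle u,\theta\rangle/d$. By a \emph{channel of strength $\kappa$} we mean one of the following two response laws:
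\begin{enumerate}
\item[(G)] $\mathcal N(\sqrt\kappa\,t,1)$, where $\kappa>0$;
\item[(B)] Bernoulli with mean $q+\sqrt\kappa\,t/240$, where $q\in[1/3,1/2]$ and $1/d\le\kappa\le1$.
\end{enumerate}
Let $\ell(y,t)$ be the likelihood of the response $y$. Both laws make sense for all $|t|\le20$, because the Bernoulli mean then lies in $[1/4,7/12]$. On this range,
\begin{equation}\label{eq:curv}
|\partial_t^2\log\ell(y,t)|\le\kappa.
\end{equation}
The first lemma gives a code that hides one bit, the sign of a codeword, from every adaptive strategy.

\begin{lem}\label{lem:inner}
Let $d\ge d_0$, fix a channel of strength $\kappa$, and put $N=\lfloor d^2/(80000\kappa)\rfloor$. There is a finite list $K$ of points of $\{\pm1\}^d$ with the following properties.
\begin{enumerate}[(a)]
\item $K$ spans $\bR^d$, and $\langle x,x'\rangle\ge-d/2$ for all $x,x'\in K$.
\item Let $x$ be uniform on $K$. For every adaptive randomized strategy that makes at most $N$ queries, the laws of its seed and transcript under $\theta=x$ and under $\theta=-x$ are within $\rme^{-d/100}$ in total variation.
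\end{enumerate}
For the channel (G), one list works for all $\kappa$.
\end{lem}

\begin{proof}
For a record $T=(u_i,y_i)_{i\le N}$ and $v\in[-20,20]^d$, let
\[
\Lambda_T(v)=\prod_{i=1}^N\ell\big(y_i,\langle u_i,v\rangle/d\big),\qquad
\bar\Lambda_T=\EE_{w\sim U}\Lambda_T(20w),
\]
where $U$ is uniform on $\{\pm1\}^d$. We first show that
\begin{equation}\label{eq:dom}
\Lambda_T(x)\le\rme^{d/200}\bar\Lambda_T\qquad\text{for every record $T$ and every }x\in\{\pm1\}^d.
\end{equation}
Let $\rho$ be the product distribution on $\{\pm1\}^d$ with mean $x/20$. Bounding relative entropy by $\chi^2$-divergence in each coordinate gives $\mathrm{KL}(\rho\,\|\,U)\le d/400$. Under $w\sim\rho$, the variable $\langle u_i,20w\rangle/d$ has mean $\langle u_i,x\rangle/d$ and variance at most $400/d$. By Jensen's inequality, Taylor's theorem and \eqref{eq:curv},
\[
\log\bar\Lambda_T\ge\EE_{w\sim\rho}\log\Lambda_T(20w)-\mathrm{KL}(\rho\,\|\,U)
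\ge\log\Lambda_T(x)-\frac{200N\kappa}{d}-\frac d{400}.
\]
Since $200N\kappa/d\le d/400$, this proves \eqref{eq:dom}.

Next, let $\mathcal F$ be the collection of all sets $\{x\in\{\pm1\}^d:\Lambda_T(x)>s\}$, over all records $T$ and all $s>0$. In case (G), each such set is the positivity set of a polynomial of degree at most two, whatever $\kappa$ is, and we enlarge $\mathcal F$ to the collection of all these positivity sets. It has VC dimension at most $(d+1)^2$, so Sauer's lemma gives $|\mathcal F|\le(2^d+1)^{(d+1)^2}$; see \cite[Chapter~3]{AB}. In case (B) we have $N\le d^3$, so there are at most $2^{(d+1)d^3}$ records, and each contributes at most $2^d+1$ sets. In both cases $|\mathcal F|\le\exp(d^5)$.

Let $K$ consist of $\lceil\rme^{d/20}\rceil$ independent samples from $U$. By Hoeffding's inequality and the symmetry of $U$, the event
\begin{equation}\label{eq:disc}
\Big|\frac1{|K|}\sum_{x\in K}\big[1_S(x)-1_S(-x)\big]\Big|\le\rme^{-d/50}\qquad\text{for all }S\in\mathcal F
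\end{equation}
fails with probability at most $2\exp(d^5-\rme^{d/100}/2)$. The inner product condition in (a) fails with probability at most $|K|^2\rme^{-d/8}$. A proper subspace contains at most half of the cube, so by considering $d$ successive groups of $d$ samples we see that $K$ fails to span with probability at most $d2^{-d}$. For large $d$ we can therefore fix a list that satisfies (a) and \eqref{eq:disc}.

Write $\Lambda_T(x)=\int_0^\infty1\{\Lambda_T(x)>s\}\,\mathrm ds$. From \eqref{eq:dom} and \eqref{eq:disc} we obtain, for every record,
\begin{equation}\label{eq:cover}
\Big|\frac1{|K|}\sum_{x\in K}\Lambda_T(x)-\frac1{|K|}\sum_{x\in K}\Lambda_T(-x)\Big|\le\rme^{-d/50}\rme^{d/200}\bar\Lambda_T\le\rme^{-d/100}\bar\Lambda_T.
\end{equation}
To prove (b), condition on the seed and pad the strategy to exactly $N$ queries. The record is then a function of $(y_1,\dots,y_N)$. The two averages in \eqref{eq:cover} are the densities of this vector under the two hypotheses, and $\bar\Lambda_T$ is also a probability density. Integrating \eqref{eq:cover} gives (b).
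\end{proof}

Now consider $L$ unknown vectors $\theta=(\theta_1,\dots,\theta_L)$ in $\{\pm1\}^d$. A query $(j,u)$ is the query $u$ to $\theta_j$. If the quantity to be estimated were an average over $j$, an algorithm could concentrate on a few random indices. We prevent this with a second code that couples the indices.

\begin{lem}\label{lem:outer}
In the setting of Lemma~\ref{lem:inner}, let $1\le L\le d$. There is a set $\cC\subset\{\pm1\}^L$ such that, for
\begin{equation}\label{eq:F}
F(\theta)=\max_{\sigma\in\cC}\frac1L\sum_{j=1}^L\max_{x\in K}\frac{\sigma_j\langle x,\theta_j\rangle}{d},
\end{equation}
every estimator $\hat F$ that makes at most $10^{-7}Ld^2/\kappa$ adaptive queries satisfies $\max_\theta\EE|\hat F-F(\theta)|\ge1/32$.
\end{lem}

\begin{proof}
Identify $\{\pm1\}^L$ with $\mathbb F_2^L$ and let $\tau=\lfloor L/100\rfloor$. Take a maximal linear code $\mathcal D$ with no nonzero word of weight at most $\tau$, and let $\cC=\mathcal D^\perp$. Any $\tau$ coordinates of a uniform element of a coset of $\cC$ are independent and uniform. By maximality, the Hamming balls of radius $\tau$ around $\mathcal D$ cover $\mathbb F_2^L$. The entropy bound on the volume of a ball thus gives $|\cC|=2^L/|\mathcal D|\le2^{0.09L}$. A ball of radius $L/4$ has at most $2^{0.82L}$ points. Hence some point, and with it a whole coset $\cC'$, is at distance more than $L/4$ from $\cC$.

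Put $\theta_j=b_jx_j$, where the $x_j$ are independent and uniform on $K$. Under the first prior, $b$ is uniform on $\cC$, and $F(\theta)=1$. Under the second prior, $b$ is uniform on $\cC'$. Then each $\sigma\in\cC$ disagrees with $b$ at more than $L/4$ indices, and at those indices the inner maximum in \eqref{eq:F} is at most $1/2$ by Lemma~\ref{lem:inner}(a). So $F(\theta)\le7/8$.

Given $b$, the $L$ sources of responses are independent. Source $j$ is described by the conditional law of its next response given the new query and its own past queries and responses. These laws depend only on $b_j$, and they are defined for every history because all likelihoods are positive. Modify source $j$ so that it uses the laws for the sign $+1$ in its first $N$ responses and the laws for $b_j$ afterwards.

Modifying one source changes the law of the whole run by at most $\rme^{-d/100}$ in total variation. Indeed, the estimator and the other sources together form a randomized strategy. Lemma~\ref{lem:inner}(b) applies to the run stopped just before the $(N+1)$st response of source $j$, and the remainder has the same conditional law in both versions. Modifying all sources therefore costs at most $L\rme^{-d/100}$.

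A run with modified sources needs to read $b_j$ only when source $j$ receives its $(N+1)$st query. Since $10^{-7}Ld^2/\kappa\le(N+1)L/100$, it reads at most $\tau$ coordinates of $b$. Its law is thus the same under the two priors. The two laws of $\hat F$ in the original experiment are consequently within $2d\rme^{-d/100}\le1/2$ in total variation. As $(1-\hat F)_++(\hat F-7/8)_+\ge1/8$, the two Bayes risks sum to at least $1/16$.
\end{proof}

For the rest of this section, let $H\ge3$ and $L=\lfloor H/3\rfloor\ge H/5$. Our families have the action space $\cC\times K$, with actions written $(\sigma,x)$. They have an absorbing state $\bot$ with zero features and the initial distribution $\mu=\alpha\delta_o+(1-\alpha)\delta_\bot$, where $o$ is a start state and $\alpha\in(0,1]$.

\begin{lem}\label{lem:reduce}
Let $d\ge\max\{d_0,H\}$ and $\kappa\le1$. Suppose that a family $\cM$ of the above form contains MDPs $M_\theta$, indexed by $\theta\in(\{\pm1\}^d)^L$, such that:
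\begin{enumerate}[(a)]
\item each simulator call for $M_\theta$ can be answered with at most one query through the channel;
\item $J^*(M_\theta)=\alpha(a_0+a_1F(\theta))$ for constants $a_0$ and $a_1\ge H\sqrt\kappa/2160$.
\end{enumerate}
Then $\cE_n(\cM)\ge\alpha a_1/64$ for all $n\le10^{-8}Hd^2/\kappa$, even if the MDP is known to be one of the $M_\theta$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:outer} allows $2\cdot10^{-8}Hd^2/\kappa$ queries, and it gives the claim for the value at once. Given an algorithm that outputs a policy $\hat\pi$, estimate $J(\hat\pi)/\alpha$ by the mean return of $I=\lceil2(64H/a_1)^2\rceil$ episodes started at $o$. Each return has variance at most $2H^2$, so the expected error of this mean is at most $a_1/64$. The episodes use $HI\le CH/\kappa\le10^{-8}Hd^2/\kappa$ calls. By Lemma~\ref{lem:outer}, the mean has expected error at least $a_1/32$ as an estimate of $J^*/\alpha$ for some $\theta$. For this $\theta$ we get $\EE[J^*-J(\hat\pi)]\ge\alpha a_1/64$.
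\end{proof}

Given $n$ and $\kappa$, we will choose
\begin{equation}\label{eq:choice}
\epsilon_n=\Big(\frac H{\kappa n}\Big)^{1/4},\qquad d=\lceil d_0\epsilon_n^{-2}\rceil.
\end{equation}
If $\epsilon_n^{-2}\ge H$, then $d\ge\max\{d_0,H\}$ and $n\le10^{-8}Hd^2/\kappa$. Moreover, \eqref{eq:modulus} gives
\begin{equation}\label{eq:profile}
\omega(\epsilon_n)\min\{1,\sqrt d\,\epsilon\}\le\sqrt{2d_0}\,\omega(\epsilon)\qquad\text{for all }\epsilon\in(0,1].
\end{equation}

\subsection{The Case of Known Transition}

\begin{thm}\label{thm:lb-known}
For every modulus $\omega$, $H\ge3$ and $n\ge H^3$, there is a family with known transition such that $\Delta_\cM\le\omega$ and
\[
\cE_n(\cM)\ge cH\omega\big((H/n)^{1/4}\big).
\]
\end{thm}

\begin{proof}
Use the channel (G) with $\kappa=1$ and the choice \eqref{eq:choice}. The states are $o$, $\bot$ and the pairs $(j,\sigma)\in[L]\times\cC$. The action $(\sigma,x)$ moves $o$ to $(1,\sigma)$. Every action moves $(j,\sigma)$ to $(j+1,\sigma)$ if $j<L$, and to $\bot$ if $j=L$. The feature at the state $(j,\sigma)$ and action $(\sigma',x)$ is $\sigma_jx/\sqrt d$, and all other features are zero.

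Let $M_\theta$ have $r_{j+1}=\langle\theta_j/\sqrt d,\phi\rangle$ for $j\in[L]$ and zero rewards at the other steps. Then $J^*(M_\theta)=\alpha LF(\theta)$, and Lemma~\ref{lem:reduce} gives $\cE_n(\cM)\ge\alpha L/64$. Every distribution in $\Pi(P,\mu)$ has mass at most $\alpha$ outside $\bot$, so \eqref{eq:kw} gives $\Delta_\cM(\epsilon)\le\alpha\min\{1,\sqrt d\,\epsilon\}$. Take $\alpha=\omega(\epsilon_n)/\sqrt{2d_0}$ and apply \eqref{eq:profile}.
\end{proof}

\subsection{The Case of Unknown Transition}

\begin{thm}\label{thm:lb-unknown}
Let $\omega$ be a modulus, $H\ge3$ and $n\ge H^3$, and assume that $\omega((H^2/n)^{1/4})\le1/H$. There is a family satisfying \eqref{eq:bellman} and $\Delta_\cM\le\omega$ such that
\[
\cE_n(\cM)\ge cH^{3/2}\omega\big((H^2/n)^{1/4}\big).
\]
The bound holds even if the reward function is given to the algorithm.
\end{thm}

The construction describes a gambler who holds wealth $1/2$. At a random time the gambler must place a double-or-nothing bet, and a well-chosen bet has an edge of order $H^{-1/2}$. The final wealth is then paid as a reward for order $H$ steps, so a poor bet loses order $\sqrt H$. Since the bet falls on any given step with probability only $O(1/H)$, the perturbational complexity is of order $1/H$. The ratio of these two quantities is $H^{3/2}$.

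\begin{proof}
Put $p=1-1/H$, $\kappa=1/H$ and $\beta=\sqrt\kappa/240$. Use the channel (B) with $q=p/2$ and the choice \eqref{eq:choice}. This is allowed because $\epsilon_n\le\omega(\epsilon_n)\le1/H$.

\smallskip
\emph{The family.} The states are $o$, $\bot$, a winning state $\top$, waiting states $\sw_{j,b}$ and betting states $\sv_b$, where $j\in[L]$ and $b\in\{\pm1\}$. The feature space is the orthogonal sum of $\bR^d$ and the span of orthonormal vectors $\psi_0$ and $\psi_{j,b}$. Under the action $(\sigma,x)$, the features and the transitions at step $h$ are as follows. All remaining probability goes to $\bot$, and we set $\theta_j=0$ for $j\notin[L]$.
\[
\begin{array}{lll}
\text{state}&\text{feature}&\text{transition}\\ \hline
\top&\psi_0&\text{to $\top$ with probability }p\\[2pt]
\sw_{j,b},\ j\ne h&\frac12\psi_0+\frac12\psi_{j,b}&\text{to $\sw_{j,b}$ with probability }p\\[2pt]
\sw_{h,b}&\frac12\psi_0+\frac12\psi_{h,b}&\text{to $\sv_b$ with probability }p\\[2pt]
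\sv_b&\frac12\psi_0+\frac{b}{4\sqrt d}\,x&\text{to $\top$ with probability }\frac p2+\beta\,\langle bx,\theta_{h-1}\rangle/d
\end{array}
\]
The feature and the transition law at $o$ are the averages over $j\in[L]$ of those at $\sw_{j,\sigma_j}$. All features have norm at most one. The family $\cM$ has one transition probability for each $\theta\in(\{\pm1\}^d)^L$.

\smallskip
\emph{The Bellman assumption.} Represent a function in $\cH_k$ by a vector $g=g_0\psi_0+\sum_{j,b}g_{j,b}\psi_{j,b}+\bar g$ of least norm, where $\bar g\in\bR^d$. Let $m_b=\max_{x\in K}\langle\bar g,bx\rangle/\sqrt d$, so that $|m_b|\le\|\bar g\|$. Then
\[
V_g(\top)=g_0,\qquad V_g(\sw_{j,b})=\tfrac12g_0+\tfrac12g_{j,b},\qquad V_g(\sv_b)=\tfrac12g_0+\tfrac14m_b,\qquad V_g(\bot)=0.
\]
Checking each row of the table shows that $P_hV_g=\langle g',\phi\rangle$, where
\begin{equation}\label{eq:gprime}
g'_0=pg_0,\qquad g'_{j,b}=pg_{j,b}\ \ (j\ne h),\qquad g'_{h,b}=\frac p2m_b\ \ (\text{if }h\le L),\qquad\bar g'=\frac{4\beta g_0}{\sqrt d}\theta_{h-1}.
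\end{equation}
The identity is trivial at $\bot$ and holds at $o$ by averaging. Since $p^2+16\beta^2\le p+1/H=1$,
\[
\|g'\|^2\le(p^2+16\beta^2)g_0^2+\sum_{j,b}g_{j,b}^2+\frac12\|\bar g\|^2\le\|g\|^2.
\]
Hence $\|P_hV_g\|_k\le\|g\|_k$, and \eqref{eq:bellman} holds for all rewards in the unit ball.

\smallskip
\emph{The perturbational complexity.} Under any $\theta$ and any policy, and at any step, the state $\top$ has probability at most $\alpha$. Each waiting state has probability at most $\alpha/L$, and so do the two betting states together. The value of a function $g\in\cH_k$ at $o$ is an average of $L$ of its values at waiting states. Therefore
\[
\|g\|_{\Pi(P,\mu)}\le\alpha\Big(|g(\top)|+\frac1L\sum_{j,b}|g(\sw_{j,b})|+\frac1L\max_{b,a}|g(\sv_b,a)|\Big),
\]
where we omit the action when it does not matter. Let $\nu$ be the equal mixture of three distributions: the point mass at $\top$, the uniform distribution on the waiting states, and the distribution on $\{\sv_{\pm1}\}\times\bA$ given by \eqref{eq:kw} with $D=d+1$. It does not depend on $\theta$. If $\|g\|_k\le1$ and $\|g\|_\nu\le\epsilon$, the three terms in parentheses are at most $\sqrt3\epsilon$, $2\sqrt3\epsilon$ and $L^{-1}\min\{1,\sqrt{6d}\,\epsilon\}$. Thus, for all $\epsilon>0$,
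\begin{equation}\label{eq:response}
\sup_P\mathcal R(\Pi(P,\mu),\epsilon,\nu)\le\alpha\Big(6\epsilon+\frac{13}H\min\{1,\sqrt d\,\epsilon\}\Big).
\end{equation}
Choose $\alpha=H\omega(\epsilon_n)/(6+13\sqrt{2d_0})$. Then $\Delta_\cM\le\omega$ follows from $H\omega(\epsilon_n)\le1$, \eqref{eq:modulus} and \eqref{eq:profile}.

\smallskip
\emph{The error.} Let $M_\theta$ have the fixed reward $r_h=\langle\psi_0,\phi\rangle$ for $h\ge L+2$ and $r_h=0$ otherwise. The only calls that depend on $\theta$ are those at a betting state $\sv_b$ at a step $j+1$ with $j\in[L]$. Such a call is the query $(j,bx)$.

An episode from $o$ evolves as if a uniform $j\in[L]$ were drawn after $\sigma$ is chosen. Given $j$, it reaches $\sv_{\sigma_j}$ at step $j+1$ with probability $p^j$. If $x$ is played there, the state at a step $h\ge L+2$ is $\top$ with probability $p^{h-2}(p/2+\beta\sigma_j\langle x,\theta_j\rangle/d)$, and is $\bot$ otherwise. The choice of $x$ may depend on $j$ and $\sigma_j$, so
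\[
J^*(M_\theta)=\alpha W\Big(\frac p2+\beta F(\theta)\Big),\qquad W=\sum_{h=L+2}^Hp^{h-2}\ge\frac H3\cdot\frac1\rme\ge\frac H9.
\]
Lemma~\ref{lem:reduce} applies with $a_1=W\beta$. It gives $\cE_n(\cM)\ge c\alpha\sqrt H\ge cH^{3/2}\omega(\epsilon_n)$.
\end{proof}

\section{Upper Bound}\label{sec:ub}
Our upper bounds rest on the following property of ridge regression. The essential point is the negative term in \eqref{eq:ridge2}.

\begin{lem}\label{lem:ridge}
Let $f$ belong to a separable Hilbert space. Let $(\phi_i,\zeta_i)_{i\le m}$ be i.i.d.\ with $\|\phi_i\|\le1$, $\EE[\zeta_i\,|\,\phi_i]=0$ and $\EE\zeta_i^2\le s^2$. Put $y_i=\langle f,\phi_i\rangle+\zeta_i$ and
\[
\hat f=\argmin_g\ \sum_{i=1}^m(\langle g,\phi_i\rangle-y_i)^2+\|g\|^2.
\]
Define the deterministic quadratic form $\mathsf N(g)=\|g\|^2+m\,\EE\langle g,\phi_1\rangle^2$. Then
\begin{align}
\EE\|\hat f\|^2&\le\|f\|^2+\tfrac14ms^2,\label{eq:ridge1}\\
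\EE\,\mathsf N(\hat f-f)&\le5\big(\|f\|^2-\EE\|\hat f\|^2\big)+\tfrac52ms^2.\label{eq:ridge2}
\end{align}
\end{lem}

\begin{proof}
Let $\Sigma=\sum_{i=1}^m\phi_i\otimes\phi_i$, $G=(I+\Sigma)^{-1}$ and $D=\EE\langle f,Gf\rangle\ge0$. Then $\hat f=f-Gf+w$, where $w=\sum_i\zeta_iG\phi_i$. Given the features, the $\zeta_i$ are independent and centered, so all cross terms below vanish. We have $\|G\phi_i\|^2\le\|G\Sigma G\|\le1/4$, and hence $\EE\|w\|^2\le ms^2/4$. Since $(I-G)^2\preceq I-G$ and $G^2\preceq G$,
\begin{equation}\label{eq:drop}
\EE\|\hat f\|^2\le\|f\|^2-D+\tfrac14ms^2,\qquad\EE\|\hat f-f\|^2\le D+\tfrac14ms^2.
\end{equation}
This proves \eqref{eq:ridge1}.

Let $\phi_0$ be an independent copy of $\phi_1$, and put $\Sigma_+=\Sigma+\phi_0\otimes\phi_0$ and $G_+=(I+\Sigma_+)^{-1}$. The Sherman--Morrison formula gives $G\phi_0=(1+\langle\phi_0,G\phi_0\rangle)G_+\phi_0$, and the scalar factor lies in $[1,2]$. By exchangeability and $G_+\Sigma_+G_+\preceq G_+\preceq G$,
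\[
m\,\EE\langle Gf,\phi_0\rangle^2\le4m\,\EE\langle G_+f,\phi_0\rangle^2\le4\,\EE\langle f,G_+\Sigma_+G_+f\rangle\le4D.
\]
For each $i$, the $m$ features $\phi_l$ with $l\in\{0,\dots,m\}\setminus\{i\}$ are exchangeable given $(\phi_i,\zeta_i)$. So
\[
m\,\EE\langle w,\phi_0\rangle^2\le4m\sum_{i=1}^m\EE\big[\zeta_i^2\langle G_+\phi_i,\phi_0\rangle^2\big]
\le4\sum_{i=1}^m\EE\big[\zeta_i^2\langle\phi_i,G_+\Sigma_+G_+\phi_i\rangle\big]\le ms^2.
\]
Together with \eqref{eq:drop}, these bounds give $\EE\,\mathsf N(\hat f-f)\le5D+\frac54ms^2$. Bounding $D$ by the first inequality of \eqref{eq:drop} yields \eqref{eq:ridge2}.
\end{proof}

If $\phi_i=k(z_i,\cdot)$ with $z_i\sim\nu$, then $\mathsf N(g)=\|g\|_k^2+m\|g\|_\nu^2$. Applying the definition of $\mathcal R$ to $g/\sqrt{\mathsf N(g)}$ gives
\begin{equation}\label{eq:transfer}
\|g\|_\Pi\le\mathcal R(\Pi,m^{-1/2},\nu)\sqrt{\mathsf N(g)}.
\end{equation}

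\subsection{The Case of Known Transition}
The next result is \cite[Theorem~3]{LH}, stated in expectation and with the logarithm removed.

\begin{thm}\label{thm:ub-known}
If the transition is known, then $\cE_{Hm^2}(\cM)\le6H\Delta_\cM(m^{-1/2})$ for every integer $m\ge1$.
\end{thm}

\begin{proof}
Fix $\delta>\Delta_\cM(m^{-1/2})$ and a distribution $\nu$ with $\mathcal R(\Pi(P,\mu),m^{-1/2},\nu)\le\delta$. For each $h$, draw $m$ points from $\nu$, average $m$ observed rewards at each point, and let $\hat r_h$ be the ridge estimate. Here $ms^2=1$, so $\EE\,\mathsf N(\hat r_h-r_h)\le15/2$. By \eqref{eq:transfer}, $E=\sum_h\|\hat r_h-r_h\|_{\Pi(P,\mu)}$ has expectation at most $3H\delta$. Replacing $r$ by $\hat r$ changes the value of every policy by at most $E$. The optimal value and an optimal policy for $\hat r$ therefore have errors at most $E$ and $2E$.
\end{proof}

\subsection{The Case of Unknown Transition}
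Algorithm~\ref{alg} differs from the fitted Q-iteration of \cite{LH} in two main ways. It replaces the norm constraint by a penalty. It also averages enough responses that noise cannot inflate the norms of the iterates by more than a constant factor.

\begin{algorithm}[ht]
\caption{Ridge Fitted Q-Iteration}\label{alg}
\KwIn{An integer $m$ and an $m$-sampler $\xi$.}
\textbf{Initialize:} $Q_{H+1}=0$.\\
\For{$h=H,H-1,\dots,1$}{
\For{$i=1,\dots,m$}{
Run $\xi$ afresh and let $z_i$ be a uniformly chosen one of its $m$ state-action pairs\\
Call the simulator $Hm$ times at $(h,z_i)$, and let $y_i$ be the average of $y+V_{Q_{h+1}}(s')$ over the returned pairs $(s',y)$
}
Set $Q_h=\argmin_{g\in\cH_k}\sum_{i=1}^m(g(z_i)-y_i)^2+\|g\|_k^2$
}
\KwOut{The greedy policy $\hat\pi$ of $(Q_h)_{h\in[H]}$ and the estimate $\hat J=\int V_{Q_1}\,\mathrm d\mu$.}
\end{algorithm}

\begin{thm}\label{thm:ub-unknown}
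If $\cM$ satisfies \eqref{eq:bellman}, then for every integer $m\ge1$,
\[
\cE_{2H^2m^2}(\cM)\le20H^{3/2}\Delta_\cM(m^{-1/2}).
\]
\end{thm}

Write $V_h=V_{Q_h}$, $e_h=Q_h-\cT_hQ_{h+1}$ and $B_h=H+\|Q_{h+1}\|_k$. Before proving the theorem, we show that the sum of all $H$ squared residuals obeys the bound that one would expect for a single residual.

\begin{lem}\label{lem:energy}
Assume \eqref{eq:bellman} and let $Q_{H+1}=0$. Suppose that, conditionally on $Q_{h+1}$, the function $Q_h$ is an estimate of $f=\cT_hQ_{h+1}$ as in Lemma~\ref{lem:ridge}, with $ms^2\le B_h^2/H$ and with a quadratic form $\mathsf N_h$ that may depend on $Q_{h+1}$. Then
\[
\EE\sum_{h=1}^H\mathsf N_h(e_h)\le90H^2.
\]
\end{lem}

\begin{proof}
With $x=\|Q_{h+1}\|_k$, we have
\[
\|f\|_k^2\le(x+1)^2\le x^2+\frac{x^2+2H^2}H,\qquad ms^2\le\frac{2(x^2+2H^2)}H.
\]
Let $u_h=\EE\|Q_h\|_k^2+2H^2$. By \eqref{eq:ridge1}, $u_h\le(1+\frac3{2H})u_{h+1}$, so $u_h\le2\rme^{3/2}H^2\le9H^2$ for all $h$. By \eqref{eq:ridge2},
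\[
\EE\,\mathsf N_h(e_h)\le5(u_{h+1}-u_h)+\frac{10u_{h+1}}H.
\]
Sum over $h$ and use $u_{H+1}\le u_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-unknown}]
We use the telescoping argument of \cite{XJ}. For every policy $\pi$,
\[
\sum_h\EE_\pi e_h=\sum_h\big(\EE_\pi Q_h-\EE_\pi V_{h+1}\big)-J(\pi)\le\hat J-J(\pi),
\]
with equality for $\pi=\hat\pi$. Consequently,
\begin{equation}\label{eq:telescope}
\max\big\{|\hat J-J^*|,\ J^*-J(\hat\pi)\big\}\le2\sup_\pi\Big|\sum_h\EE_\pi e_h\Big|.
\end{equation}
Fix $\delta>\Delta_\cM(m^{-1/2})$, and run Algorithm~\ref{alg} with a sampler such that $\mathcal R(\Pi(P,\mu),m^{-1/2},\nu^{P,\xi})\le\delta$ for all $P$. The algorithm makes $H(H+1)m^2\le2H^2m^2$ calls. Given $Q_{h+1}$, the pairs $(z_i,y_i)$ are i.i.d.\ with $z_i\sim\nu^{P,\xi}$. Given also $z_i$, the label $y_i$ has mean $\cT_hQ_{h+1}(z_i)$ and variance at most $(1+\|Q_{h+1}\|_k^2)/(Hm)\le B_h^2/(Hm)$. So Lemma~\ref{lem:energy} applies. By \eqref{eq:transfer} and the Cauchy--Schwarz inequality, the right side of \eqref{eq:telescope} has expectation at most
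\[
2\delta\,\EE\sum_h\sqrt{\mathsf N(e_h)}\le2\delta\sqrt{H\cdot90H^2}\le20H^{3/2}\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorems~\ref{thm:lb-known} and~\ref{thm:lb-unknown}. For the upper bounds, apply Theorem~\ref{thm:ub-known} with $m=\lfloor\sqrt{n/H}\rfloor$ and Theorem~\ref{thm:ub-unknown} with $m=\lfloor\sqrt{n/(2H^2)}\rfloor$. In each case $m\ge1$, and $m^{-1/2}$ is at most twice the argument of $\omega$ in the claimed rate. The result follows from \eqref{eq:modulus}.
\end{proof}

\section{Discussion on the Sharp Rates}

\noindent\textbf{Bounded Concentration Coefficients.}
Suppose that there is a distribution $\nu$ such that
\begin{equation}\label{eq:conc}
\rho\le\Gamma\nu\qquad\text{for every transition $P$ of $\cM$ and every }\rho\in\Pi(P,\mu).
\end{equation}
Then $\Delta_\cM(\epsilon)\le\sqrt\Gamma\epsilon$, and Theorem~\ref{thm:ub-unknown} gives the rate $H^2n^{-1/4}$. The next theorem shows that passing through the perturbational complexity in this way loses exactly one factor of $H$ in the sample size.

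\begin{thm}\label{thm:conc}
Let $\Gamma\ge4$, $H\ge3$ and $n\ge H^7$. Over the families with horizon $H$ that satisfy \eqref{eq:bellman} and \eqref{eq:conc},
\[
\sup_\cM\cE^{\rm pol}_n(\cM)=\Theta(H^{7/4}n^{-1/4}),
\]
with constants that depend only on $\Gamma$. The lower bound holds with two actions and a known reward.
\end{thm}

\begin{proof}
\emph{Lower bound.} We use a survival chain, similar to the one in \cite{ZGS}. Let $L=\lfloor H/3\rfloor$, $d=\lceil\sqrt{8n/L}\rceil\ge H$, $p=1-1/H$ and $\beta=1/(2\sqrt{Hd})\le1/(2H)$. Take $\bS=[d]\cup\{\bot\}$, $\bA=\{\pm1\}$ and $\mu$ uniform on $[d]$. Let $\phi(i,a)=\frac12(\psi_0+a\psi_i)$ for orthonormal $\psi_0,\dots,\psi_d$, and let $\bot$ be absorbing with zero features. For $\theta\in\{\pm1\}^{H\times d}$, the pair $(i,a)$ moves at step $h$ to a uniform state of $[d]$ with probability $p+\beta a\theta_{h,i}$, and to $\bot$ otherwise.

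Condition \eqref{eq:conc} holds with $\Gamma=4$ if $\nu$ puts mass $1/(4d)$ on each $(i,a)$ and $1/4$ on each $(\bot,a)$. For $g=\sum_{i=0}^dg_i\psi_i$, the function $P_hV_g$ is represented by the vector
\[
\Big(g_0+\frac1d\sum_{i=1}^d|g_i|\Big)\Big(p\psi_0+\beta\sum_{i=1}^d\theta_{h,i}\psi_i\Big).
\]
Its squared norm is at most $(1+1/d)(p^2+\frac1{4H})\|g\|^2\le(1+1/H)(1-1/H)\|g\|^2$. So \eqref{eq:bellman} holds.

Take $r_h=\langle\psi_0,\phi\rangle$, and let $\chi_h=\frac1d\sum_i\hat\pi_h(-\theta_{h,i}\,|\,i)$ be the fraction of wrong actions at step $h$. Then $J(\hat\pi)=\frac12\sum_h\prod_{l<h}(p+\beta-2\beta\chi_l)$. Since $(p-\beta)^H\ge(1-\frac3{2H})^H\ge1/8$,
\[
J^*-J(\hat\pi)\ge\frac\beta8\sum_{h=1}^H(H-h)\chi_h\ge\frac{\beta H}{12}\sum_{h=1}^L\chi_h.
\]
We apply Assouad's method with $\theta$ uniform. Let $n_{h,i}$ be the number of calls at step $h$ and state $i$. The relative entropy between the Bernoulli laws with means $p\pm\beta$ is at most $16H\beta^2=4/d$ in either direction. By the chain rule and Pinsker's inequality, flipping $\theta_{h,i}$ changes the law of the run by at most $(2\EE_\theta n_{h,i}/d)^{1/2}$ in total variation. Averaging over $\theta$, $h\le L$ and $i$, and using Jensen's inequality, we get
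\[
\frac1L\sum_{h=1}^L\EE\chi_h\ge\frac12\Big(1-\sqrt{\frac{2n}{Ld^2}}\Big)\ge\frac14.
\]
The error is thus at least $c\beta H^2\ge cH^{7/4}n^{-1/4}$.

\smallskip
\emph{Upper bound.} Let $m=\lfloor\sqrt{n/(13H)}\rfloor\ge H^3/5\ge H$, and let $v_h(z)$ be the variance of $V_{h+1}$ under $P_h(\cdot\,|\,z)$. Modify step $h$ of Algorithm~\ref{alg} as follows. Draw each $z_i$ from $\nu$. Use $m$ independent pairs of next states $(s',s'')$ at $(h,z_i)$ to form the average $\hat v_i$ of $\frac12(V_{h+1}(s')-V_{h+1}(s''))^2$, and set
\[
\lambda_i=(1+H\hat v_i/B_h^2)^{-1}.
\]
Compute $y_i$ from $11m$ further calls, and let $Q_h$ minimize $\sum_i\lambda_i(g(z_i)-y_i)^2+\|g\|_k^2$. The total number of calls is $13Hm^2\le n$.

Define $\bar\lambda_h(z)=\EE[\lambda_i\,|\,Q_{h+1},z_i=z]$. The terms averaged in $\hat v_i$ lie in $[0,2B_h^2]$ and have mean $v_h=v_h(z_i)$. If $v_h>0$, Chebyshev's inequality bounds the probability of $\hat v_i<v_h/2$ by $8B_h^2/(mv_h)$. This and Jensen's inequality give
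\begin{equation}\label{eq:weights}
\bar\lambda_hv_h\le\frac{2B_h^2}H+\frac{8B_h^2}m\le\frac{10B_h^2}H,\qquad\frac1{\bar\lambda_h}\le1+\frac{Hv_h}{B_h^2}.
\end{equation}
The regression is that of Lemma~\ref{lem:ridge}, with features $\sqrt{\lambda_i}\,k(z_i,\cdot)$ and labels $\sqrt{\lambda_i}\,y_i$. By \eqref{eq:weights} we may take $ms^2=(1+10B_h^2/H)/11\le B_h^2/H$. Lemma~\ref{lem:energy} shows that
\[
X=\Gamma H\sum_h\int\bar\lambda_he_h^2\,\mathrm d\nu\qquad\text{satisfies}\qquad\EE X\le\frac{90\Gamma H^3}m.
\]

Now fix the data and put $E=\sup_\pi\sum_h\EE_\pi|e_h|$. Let $V_h^*$ be the optimal value function and $v_h^*(z)$ the variance of $V^*_{h+1}$ under $P_h(\cdot\,|\,z)$. We need two facts about an arbitrary policy $\pi$.

First, $\EE_\pi|V_h-V_h^*|\le E$. Indeed, by backward induction $|V_h-V_h^*|$ is at most the optimal value function for the rewards $(|e_l|)_{l\ge h}$.

Second, $\sum_h\EE_\pi v_h^*\le5H^2$. Indeed, $U_h=H-V_h^*$ takes values in $[0,2H]$ and satisfies $U_h(s)\le1+P_hU_{h+1}(s,a)$. Hence $v_h^*\le P_hU_{h+1}^2-U_h^2+4H$, and the sum telescopes.

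Since $|V_{h+1}-V^*_{h+1}|\le B_h$ and $B_h\ge H$, we have $v_h\le2v_h^*+2B_hP_h|V_{h+1}-V_{h+1}^*|$, and \eqref{eq:weights} yields
\[
\sum_h\EE_\pi\frac1{\bar\lambda_h}\le\sum_h\Big(1+\frac2H\EE_\pi v_h^*+2\EE_\pi|V_{h+1}-V_{h+1}^*|\Big)\le H(11+2E).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:conc}, $E^2\le X(11+2E)$, so $E\le2X+\sqrt{11X}$. Because $H^3/m\le5$, we obtain $\EE E\le C\Gamma\sqrt{H^3/m}\le C\Gamma H^{7/4}n^{-1/4}$. The bound now follows from \eqref{eq:telescope}.
\end{proof}

\noindent\textbf{One Family for All Sample Sizes.}
The family in Theorem~\ref{thm:lb-unknown} depends on $n$, and we bounded its perturbational complexity only from above. For power laws with exponent below one, both restrictions can be removed.

\begin{prop}\label{prop:single}
For every $\gamma\in(0,1)$ and $H\ge3$, there is a family satisfying \eqref{eq:bellman} such that
\[
\Delta_\cM(m^{-1/2})=\Theta(m^{-\gamma/2})\quad\text{for }m\ge H^{2/\gamma},\qquad
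\cE_n(\cM)=\Theta\big(H^{(3+\gamma)/2}n^{-\gamma/4}\big)\quad\text{for }n\ge H^{2+4/\gamma}.
\]
The constants depend only on $\gamma$.
\end{prop}

\begin{proof}
In this proof constants may depend on $\gamma$. For $i\ge0$, let $t_i=2^{-i}H^{-1/\gamma}$, and take the construction of Theorem~\ref{thm:lb-unknown} with $d=\lceil d_0t_i^{-2}\rceil$. Form the disjoint union of these components, with mutually orthogonal features. The state space is identified with the integers. The action space is the product of the finite action spaces, embedded as a Cantor set in $\bR$, and component $i$ reads only coordinate $i$. The kernel is then continuous. The inequality $\|P_hV_g\|_k\le\|g\|_k$ holds in each component and hence in the union.

Start at the state $o$ of component $i$ with probability $\alpha_i=(1-2^{-\gamma})2^{-\gamma i}=(1-2^{-\gamma})Ht_i^\gamma$. Given $n\ge H^{2+4/\gamma}$, let $i$ be the first index with $t_i\le(H^2/n)^{1/4}$. Fix the transitions of the other components and set their rewards to zero. Lemma~\ref{lem:reduce} then gives $\cE_n(\cM)\ge c\alpha_i\sqrt H\ge cH^{3/2}(H^2/n)^{\gamma/4}$.

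Given $\epsilon\in(0,1]$, let $i_*$ be the first index with $t_{i_*}\le\epsilon$. Mix the distributions $\nu$ of the components with weights $w_i$ proportional to $(1+i)^{-2}+(1+|i-i_*|)^{-2}$. By \eqref{eq:response},
\[
\Delta_\cM(\epsilon)\le C\sum_{i\ge0}\frac{\alpha_i\epsilon}{\sqrt{w_i}}+C\sum_{i<i_*}\frac{t_i^{\gamma-1}\epsilon}{\sqrt{w_i}}+C\sum_{i\ge i_*}t_i^\gamma\le C\epsilon^\gamma.
\]
Theorem~\ref{thm:ub-unknown} turns this into the upper bound on $\cE_n$. The same theorem turns the lower bound on $\cE_{2H^2m^2}$ into the lower bound on $\Delta_\cM(m^{-1/2})$.
\end{proof}

\noindent\textbf{Banach Spaces.}
Long and Han define $\Delta_\cM$ for any Banach space $\mathcal B$ of functions, and note that most of their analysis carries over whenever $L^2$-estimation is efficient. The exponent $3/2$ does not carry over. In the proof of Theorem~\ref{thm:lb-unknown}, take $\kappa=1$, so that $\beta=1/240$, and use the norm
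\[
\|g\|_{\mathcal B}=\max\big\{|g_0|,\ \max_{j,b}|g_{j,b}|,\ \|\bar g\|\big\}.
\]
This norm dominates the uniform norm and is within a factor $O(\sqrt H)$ of $\|\cdot\|_k$. Formula \eqref{eq:gprime} gives $\|g'\|_{\mathcal B}\le\|g\|_{\mathcal B}$, and the proof of \eqref{eq:response} is unchanged. Now $a_1\ge cH$, so the lower bound becomes $cH^2\omega((H/n)^{1/4})$ whenever $\omega((H/n)^{1/4})\le1/H$. For $\omega(\epsilon)=\epsilon$ this means $\Omega(H^9\eta^{-4})$ samples.

\bigskip
\noindent\textbf{Linear Bandits.}
In a linear bandit with action set $\mathcal X\subset\bR^d$, an algorithm adaptively chooses $x\in\mathcal X$ and observes $\langle x,\vartheta\rangle$ plus standard Gaussian noise. For $\eta\le1$, the value $\max_{x\in\mathcal X}\langle x,\vartheta\rangle$ can always be estimated within $\eta$ from $O(d^2/\eta^2)$ samples, and the largest lower bound in \cite{Mei} is smaller by a factor $\log d$. Lemma~\ref{lem:inner} closes this gap.

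\begin{prop}\label{prop:bandit}
For every $d\ge d_0$, there is a finite set $\mathcal X$ of unit vectors spanning $\bR^d$ with the following property. For every $\eta>0$, an algorithm that estimates the optimal value within $\eta$, with probability at least $2/3$ for every $\vartheta$, needs at least $d^2/(2\cdot10^6\eta^2)$ samples.
\end{prop}

\begin{proof}
Take $\mathcal X=K/\sqrt d$, where $K$ is the list for the channel (G). Let $\vartheta=\pm5\eta x/\sqrt d$ with $x$ uniform on $K$, so that $\kappa=25\eta^2$. By Lemma~\ref{lem:inner}(a), the optimal value is $5\eta$ for the positive sign and at most $5\eta/2$ for the negative sign. The algorithm therefore identifies the sign with probability at least $2/3$. By Lemma~\ref{lem:inner}(b), this takes more than $\lfloor d^2/(80000\kappa)\rfloor$ samples.
\end{proof}

\section{Conclusions and Future Works}
We have determined the best guarantee that a bound on the perturbational complexity can give, jointly in the sample size and the horizon. The fourth root in the upper bounds of \cite{LH} is necessary, even for estimating the optimal value with a known reward. Under \eqref{eq:bellman}, their rate $H^3\Delta_\cM((H/n)^{1/4})$ improves to $H^{3/2}\Delta_\cM((H^2/n)^{1/4})$, and in the worst case no further.

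Several questions remain. First, Theorem~\ref{thm:main}(ii) does not cover errors between $\sqrt H$ and $H$. Second, the families of Section~\ref{sec:lb} have exponentially many actions and purpose-built kernels, and we have not determined the worst case for a fixed number of actions or a fixed standard kernel. Third, Theorem~\ref{thm:conc} does not give the sharp dependence on $\Gamma$, and its lower bound concerns policies only. Finally, since $\Delta_\cM$ leaves a range of possible rates, it would be useful to find a refinement that determines the error of each individual family.

\end{document}
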